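\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Rr}{{\mathbb{R}_0}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title[Spurious gains from the Poisson forward integral]{Inside information and spurious gains\\ from the Poisson forward integral}
\author{Claude}
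\date{Autonomous unpublished manuscript}

\begin{abstract}
Insider models with jumps often compute gains by a forward integral which removes the small jumps and then lets the truncation disappear. We show that this integral does not extend the It\^o integral. For every square integrable pure jump L\'evy martingale $\eta$ of infinite variation we construct an initial enlargement in which $\eta$ is still a martingale, and an arbitrarily small continuous integrand, known at time zero, whose forward integral over $[0,t]$ exceeds its It\^o integral by exactly $t$, whichever truncations are used. For integrands with modulus of continuity $\omega$, where $h^{-b}\omega(h)$ is nonincreasing for some $b<1/2$, the largest such excess is comparable to $\liminf_{h\to0}\omega(h)\E|\eta(h)|/h$. For the same moduli and atomless L\'evy measures, an integral test decides whether the value can depend on the truncations. As a consequence, the martingale criterion of Di Nunno and Sjursen is not sufficient for a local maximum of expected utility when the jumps have infinite variation, already for logarithmic utility, constant coefficients and bounded jumps.
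\end{abstract}

\maketitle

\section{Introduction: The model, the two integrals, the gain from truncation}

A tip that leaves the price a fair game should be of no use to an investor. If a model nevertheless credits him with a gain from it, we call that gain \emph{spurious}. We show that a standard model of insider trading with jumps produces spurious gains, and we determine their size.

Di Nunno and Sjursen \cite{DS} characterize the locally optimal portfolios $\pi$ in a defaultable asset by the martingale property of an explicit process $M_\pi$. Under integrability and concavity assumptions this property makes $\pi$ a \emph{weak} local maximum, meaning that no small elementary perturbation improves it \cite[Theorem 3.3 ii)]{DS}. Part iii) of the same theorem extends the conclusion to all bounded admissible perturbations when $M_\pi$ is adapted. Its proof identifies a forward integral with an It\^o integral in the investor's filtration; compare \cite[Remark 2.5]{DS} and \cite[Remark 15.2]{DOP}. We ask how far beyond elementary perturbations one can really go.

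Our main result is that the identification can fail whenever the jumps have infinite variation, even if the noise remains a martingale and the integrand is continuous. We also find the modulus of continuity at which the failure begins.

\medskip

We use the model of \cite{DS} on the horizon $[0,1]$, with zero interest and constant coefficients:
\begin{equation}\label{eq:price}
d^-S(t)=S(t-)\Big(\mu\,dt+\sigma\,d^-W(t)+\int_\Rr z\,\tilde N(d^-t,dz)+\kappa\,dH(t)\Big).
\end{equation}
The three noises are independent. The process $W$ is a Wiener process, and the defaults are counted by a Poisson process $H$ of rate $\lambda$. The Poisson random measure $N$ on $[0,\infty)\times\Rr$, $\Rr=\mathbb R\setminus\{0\}$, has intensity $dt\,\nu(dz)$ with $\int z^2d\nu<\infty$, and $\tilde N$ is its compensated version. We assume that the probability space also carries a uniform random variable independent of the noises. Let $\FF$ be the augmented filtration of $(W,N,H)$. An \emph{insider filtration} is a filtration $\GG\supseteq\FF$ satisfying the usual conditions.

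Fix a nonzero $f\in L^2(\nu)$, for instance $f(z)=z$. For a Borel set $V\subseteq\Rr$ put
\[
\eta^V(t)=\int_0^t\!\!\int_V f(z)\,\tilde N(ds,dz),\qquad m(V)=\int_V|f|\,d\nu,\qquad v(V)=\int_V f^2\,d\nu,
\]
and let $\eta=\eta^\Rr$. The paths of $\eta$ have infinite variation exactly when $m(\Rr)=\infty$. If $\nu(U)<\infty$, then
\[
J^U(\beta,t)=\int_0^t\beta(s)\,d\eta^U(s)
\]
is a Stieltjes integral, defined for every bounded measurable process $\beta$. The forward integral $J(\beta,t)$ of the field $\beta(s)f(z)$ against $\tilde N$ is the limit of $J^U(\beta,t)$ in $L^2(\Prob)$ along a sequence of compact sets $U$ increasing to $\Rr$, see \cite{DMOP05} and \cite[Definition 2.4]{DS}.

Suppose that $\eta$ is a $\GG$-semimartingale and $\beta$ is $\GG$-adapted and c\`agl\`ad. Then there is also the It\^o integral, which is the limit of the gains from discrete trading. We study the \emph{defect}
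\begin{equation}\label{eq:defect}
D(\beta,t)=J(\beta,t)-\int_0^t\beta\,d\eta .
\end{equation}

Let $\omega$ be a modulus of continuity such that $h^{-b}\omega(h)$ is nonincreasing for some $b<1/2$, and let $f^*(x)=\inf\{r\ge0:\nu(|f|>r)\le x\}$. For bounded integrands with modulus $\omega$, the defect is governed by two numbers in $[0,\infty]$:
\begin{equation}\label{eq:tests}
\Theta=\liminf_{h\to0}\frac{\omega(h)\,\E|\eta(h)|}{h},\qquad
\Gamma=\int_1^\infty f^*(x)\,\omega(1/x)\,dx .
\end{equation}
Among integrands whose forward integral exists along every sequence of compact sets, the largest possible defect is comparable to $\Theta$ (Theorem \ref{thm:main}). If $\Gamma<\infty$, every sequence gives the It\^o integral. If $\Gamma=\infty$ and $\nu$ is atomless, then for a suitable insider and integrand the choice of the sequence can make the defect any real multiple of $t$ (Theorem \ref{thm:rearr}). In both constructions $\eta$ remains a martingale. When the small jumps behave like those of an $\alpha$-stable process, $1<\alpha<2$, the critical H\"older exponent is $1-1/\alpha$, and spurious gains do occur at this exponent.

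\medskip

The martingale criterion goes back to Biagini and {\O}ksendal \cite{BO} for Wiener noise and to Di Nunno, Meyer-Brandis, {\O}ksendal and Proske \cite{DMOP06} for L\'evy noise. Larsen and \v Zitkovi\'c \cite{LZ} give a market with jumps in which an insider has bounded logarithmic utility although the price is not a semimartingale for him. Our example goes the other way: the martingale criterion holds and the utility is unbounded. Bj\"ork and Hult \cite{BH} showed for Wick products that a stochastic integral need not represent a trading gain.

The forward integral of Russo and Vallois regularizes in time and not in the jump size. It too can differ from the It\^o integral \cite[Example 1]{RV}, but the integrand in that example has uncountably many discontinuities. Against continuous martingales the two agree for continuous adapted integrands \cite[Proposition 6]{RV}. We know of no earlier example for the integral defined by truncation of jumps.

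Our upper bounds use dyadic refinement of Riemann sums in the manner of Young \cite{Young}, whose theory covers the exponents above $1-1/\alpha$ in the stable case. They also use the first moment estimate of Marcus and Rosi\'nski \cite{MR}. The integrands in the lower bounds are Takagi series with random signs (see, e.g., \cite{Schied}), and their coupling with $N$ is a form of Riesz product. The number $\Theta$ measures a flux from large jumps to small ones. It is analogous to the energy flux at the critical regularity in Onsager's conjecture \cite{CET,CCFS}.

Section \ref{sec:frame} contains the estimates and the construction of the insider's signal. The two tests are proved in Section \ref{sec:defect}, where examples are also given. In Section \ref{sec:opt} we return to the optimization problem.

\section{Mathematical framework: Exhaustions and moduli}\label{sec:frame}

We write $\|\cdot\|_2$ for the norm of $L^2(\Prob)$, and $\|\beta\|_\infty$ for the smallest constant which almost surely bounds $|\beta|$ on $[0,1]$.

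\begin{definition}
An \emph{exhaustion} is an increasing sequence $(U_j)$ of compact subsets of $\Rr$ with union $\Rr$. The \emph{standard} exhaustion is $U_j=\{1/j\le|z|\le j\}$. A bounded measurable process $\beta$ is \emph{integrable along} $(U_j)$ if $J^{U_j}(\beta,t)$ converges in $L^2(\Prob)$ for each $t\in[0,1]$. It is \emph{unconditionally integrable} if it is integrable along every exhaustion.
\end{definition}

If $\nu(U)<\infty$, the variation of $\eta^U$ on $[0,1]$ is at most $2m(U)+\int_0^1\int_U|f|\,d\tilde N$. Hence
\begin{equation}\label{eq:var}
\|J^U(\beta,t)\|_2\le\|\beta\|_\infty\big(2m(U)+\sqrt{v(U)}\big).
\end{equation}
The next lemma shows that compactness and monotonicity of the sets play no role.

\begin{lemma}\label{lem:sets}
Let $A_n$ be Borel sets with $\nu(A_n)<\infty$ and $v(A_n^c)\to0$.
\begin{enumerate}
\item There are an exhaustion $(U_j)$ and a subsequence $(n_j)$ such that $\|J^{U_j}(\beta,t)-J^{A_{n_j}}(\beta,t)\|_2\to0$ for all bounded $\beta$ and all $t$.
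\item If $\beta$ is unconditionally integrable, then $J^{A_n}(\beta,t)$ converges in $L^2(\Prob)$, and the limit $J(\beta,t)$ does not depend on $(A_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part i)} Put $U_0=\emptyset$ and $n_0=0$. Given $U_{j-1}$, let $K=U_{j-1}\cup\{1/j\le|z|\le j\}$. Since $m(K\setminus A_n)^2\le\nu(K)v(A_n^c)$, we have $m(K\setminus A_n)\le1/j$ for all large $n$. Let $n_j>n_{j-1}$ be any such index. By inner regularity there is a compact $K'\subseteq A_{n_j}$ with $m(A_{n_j}\setminus K')\le1/j$. Put $U_j=K\cup K'$. Then $m(U_j\triangle A_{n_j})\le2/j$ and $v(U_j\triangle A_{n_j})\le v(U_j^c)+v(A_{n_j}^c)\to0$. Now apply \eqref{eq:var}.

\smallskip\noindent\textbf{Part ii)} Any large index may serve as $n_j$ above. If $J^{A_n}(\beta,t)$ were not a Cauchy sequence, we could therefore keep consecutive terms of the subsequence at distance at least some $\varepsilon>0$. Then $\beta$ would not be integrable along $(U_j)$. Interlacing two sequences of sets shows that their limits agree.
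\end{proof}

\begin{definition}
Let $0<b\le1/2$. A \emph{modulus of order $b$} is a continuous nondecreasing function $\omega$ on $[0,1]$ such that $\omega(0)=0$, $\omega(1)=1$ and $h^{-b}\omega(h)$ is nonincreasing. A process $\beta$ \emph{has modulus} $\omega$ if $|\beta(t)-\beta(s)|\le\omega(|t-s|)$ for all $s,t\in[0,1]$.
\end{definition}

To such a modulus we attach time scales $1=h_0>h_1>\cdots$ with $\omega(h_k)=2^{-k}$. From $2=\omega(h_k)/\omega(h_{k+1})\le(h_k/h_{k+1})^b$ we get
\begin{equation}\label{eq:scales}
h_{k+1}\le2^{-1/b}h_k\le h_k/4 .
\end{equation}
The letter $C$ denotes constants that depend only on $b$.

\begin{lemma}\label{lem:riemann}
Let $\omega$ have order $b<1/2$, and let $\beta$ be a bounded process with modulus $\omega$, not necessarily adapted. Divide $(0,t]$ into $2^n$ equal intervals, open on the left, and let $\beta^n$ be equal on each of them to the value of $\beta$ at the left endpoint. Then, for Borel sets $V$ and $U$ with $\nu(U)<\infty$,
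\begin{align}
\Big\|\int_0^t\beta^n\,d\eta^V\Big\|_2&\le\big(\|\beta\|_\infty+C\,\omega(2^{-n})2^{n/2}\big)\sqrt{v(V)},\label{eq:small}\\
\|J^U(\beta-\beta^n,t)\|_2&\le\omega(2^{-n})\big(2m(U)+\sqrt{v(U)}\big),\label{eq:large}
\end{align}
where the first integral is a finite sum.
\end{lemma}

\begin{proof}
The difference $\beta^j-\beta^{j-1}$ is constant on each of the $2^j$ intervals of level $j$, and is bounded by $\omega(2^{-j})$. The increment of $\eta^V$ over such an interval has norm at most $(2^{-j}v(V))^{1/2}$. So the left side of \eqref{eq:small} is at most
\begin{equation}\label{eq:chain}
\Big(\|\beta\|_\infty+\sum_{j=1}^n\omega(2^{-j})2^{j/2}\Big)\sqrt{v(V)} .
\end{equation}
Since $\omega(2^{-j})\le2^{(n-j)b}\omega(2^{-n})$ and $b<1/2$, this gives \eqref{eq:small}. Inequality \eqref{eq:large} follows from \eqref{eq:var}.
\end{proof}

We need two facts on first moments. The first is elementary:
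\begin{equation}\label{eq:mean}
\E|\eta^V(h)|\le\min\big(2h\,m(V),\sqrt{h\,v(V)}\big).
\end{equation}
The second is \cite[Theorem 1.1]{MR}, applied to the centered infinitely divisible variable $\eta(h)$. If $r=r(h)>0$ is the solution of
\begin{equation}\label{eq:MR}
h\int\min\big(f^2/r^2,\,|f|/r\big)\,d\nu=1,
\end{equation}
then $\E|\eta(h)|/r(h)$ lies between two positive absolute constants.

\subsection{A signal that preserves the martingale property}

Let $\varphi(x)=(1-|2x-1|)^+$ and $\varphi_{k,i}(t)=\varphi(t/h_k-i)$. This is a tent over the \emph{cell} $I_{k,i}=(ih_k,(i+1)h_k]$. Given signs $\xi_{k,i}=\pm1$, $k\ge1$, $i\ge0$, we put
\begin{equation}\label{eq:beta}
\beta=\frac18\sum_{k\ge1}2^{-k}\beta_k,\qquad \beta_k=\sum_{i\ge0}\xi_{k,i}\,\varphi_{k,i}.
\end{equation}
Then $|\beta|\le1/8$, and $\beta$ has modulus $\omega$. Indeed, for $h=|t-s|$ we have $|\beta_k(t)-\beta_k(s)|\le2\min(1,h/h_k)$. The numbers $2^{-k}$ with $h_k\le h$ add up to at most $2\omega(h)$. If $h_k>h$, then $2^{-k}h/h_k\le\omega(h)(h/h_k)^{1/2}$, and by \eqref{eq:scales} these terms also add up to at most $2\omega(h)$.

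All our examples use this integrand. They differ only in how the signs are coupled with $N$.

\begin{proposition}\label{prop:signal}
Let $\omega$ have order $b\le1/2$. Let $u_k,w_k$, $k\ge1$, be Borel functions on $\Rr$ such that $|u_k|\le w_k$ and $\sum_kw_k\le1$ $\nu$-a.e., and, with $0/0=0$,
\begin{equation}\label{eq:conditions}
h_k\int\frac{u_k^2}{w_k}\,d\nu\le1,\qquad\int fu_k\,d\nu=0 .
\end{equation}
Put $\psi=\sum_k2^{-k}u_k$. There is a family $\xi=(\xi_{k,i})$ of independent symmetric signs, with $(N,\xi)$ independent of $(W,H)$, such that the following hold in the augmented initial enlargement $\GG$ of $\FF$ by $\xi$.
\begin{enumerate}
\item The process $\eta$ is a $\GG$-martingale.
\item For $\beta$ as in \eqref{eq:beta}, every $t\in[0,1]$ and every Borel set $U$ with $\nu(U)<\infty$,
\begin{equation}\label{eq:signal}
\Big\|J^U(\beta,t)-\int_0^t\beta\,d\eta-\frac t{64}\int_Uf\psi\,d\nu\Big\|_2\le\sqrt{v(U^c)} .
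\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Give each point $(t,z)$ of $N$, independently, the label $k\ge1$ with probability $w_k(z)$, and the label $0$ with the remaining probability. The points with label $k$ form a Poisson random measure $N_k$. These measures are independent, and for $k\ge1$ the intensity is $dt\,w_k\,d\nu$. Let $\FF'$ be the augmented filtration of $W$, $H$ and all the $N_k$. For $k\ge1$ and $i\ge0$ consider the $\FF'$-martingale
\[
L_{k,i}(t)=\int_{I_{k,i}\cap[0,t]}\int_\Rr\frac{u_k(z)}{w_k(z)}\,\tilde N_k(ds,dz),
\]
and let $\tau_{k,i}$ be the first time at which $|L_{k,i}|\ge2$. The jumps of $L_{k,i}$ are bounded by $1$, and $\E L_{k,i}(\infty)^2\le1$. By Doob's inequality $\Prob(\tau_{k,i}<\infty)\le1/4$, so that
\[
\ell_k:=\frac1{h_k}\,\E\int_0^{\tau_{k,i}}\varphi_{k,i}(s)\,ds\ \ge\ \frac34\cdot\frac12=\frac38 .
\]
Thus the martingale $Z_{k,i}(t)=L_{k,i}(t\wedge\tau_{k,i})/(8\ell_k)$ is bounded by $1$. For every Borel set $V$ we have, in $\FF'$,
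\begin{equation}\label{eq:bracket}
d\langle Z_{k,i},\eta^V\rangle(s)=\frac1{8\ell_k}\Big(\int_Vfu_k\,d\nu\Big)\ind_{\{s\in I_{k,i},\,s\le\tau_{k,i}\}}\,ds .
\end{equation}
Take independent variables $\zeta_{k,i}$, uniform on $[-1,1]$ and independent of $\mathcal F'_\infty$. Let $\xi_{k,i}=1$ if $\zeta_{k,i}\le Z_{k,i}(\infty)$, and $\xi_{k,i}=-1$ otherwise. Given $\mathcal F'_\infty$, the signs are independent with means $Z_{k,i}(\infty)$. The pair $(N,\xi)$ is independent of $(W,H)$ by construction.

\smallskip\noindent\textbf{Part i)} Let $\Lambda$ be a finite nonempty set of indices $(k,i)$. Put $\xi_\Lambda=\prod_\Lambda\xi_{k,i}$ and $P=\prod_\Lambda Z_{k,i}$, so that $\E[\xi_\Lambda\mid\mathcal F'_\infty]=P(\infty)$. The factors of $P$ are bounded purely discontinuous martingales. No two of them jump together, since they use different labels or different cells. By the product rule, $P$ is a sum of integrals of bounded predictable processes against the $Z_{k,i}$. So $P$ is a bounded martingale with $P(0)=0$. Hence $\E\xi_\Lambda=0$ for all $\Lambda$, which means that the signs are independent and symmetric.

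By \eqref{eq:bracket} and \eqref{eq:conditions} we have $\langle P,\eta\rangle=0$, so $P\eta$ is an $\FF'$-martingale. For $s<t$ and bounded $\mathcal F_s$-measurable $F$ it follows that
\[
\E\big[F\xi_\Lambda(\eta(t)-\eta(s))\big]=\E\big[F\big(P(t)\eta(t)-P(s)\eta(s)\big)\big]=0 .
\]
The left side also vanishes with $1$ in place of $\xi_\Lambda$. Every function of finitely many signs is a linear combination of $1$ and the $\xi_\Lambda$. By the monotone class theorem $\eta$ is a martingale in $\mathcal F_t\vee\sigma(\xi)$. Being right continuous, it is a martingale in the augmented filtration as well.

\smallskip\noindent\textbf{Part ii)} Let $V=U^c$. Since $\eta^U$ has finite variation, $\eta^V=\eta-\eta^U$ is a $\GG$-semimartingale. The series \eqref{eq:beta} converges uniformly, so
\begin{equation}\label{eq:series}
J^U(\beta,t)-\int_0^t\beta\,d\eta=-\frac18\sum_k2^{-k}\int_0^t\beta_k\,d\eta^V
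\end{equation}
with convergence in probability. Moreover
\[
\int_0^t\beta_k\,d\eta^V=\sum_i\xi_{k,i}Y_{k,i}(t),\qquad Y_{k,i}(t)=\int_0^t\varphi_{k,i}\,d\eta^V .
\]
Integration by parts shows that $Y_{k,i}$ is the same in $\GG$ and in $\FF'$.

Fix $k$. The $i$th summand depends only on $\zeta_{k,i}$ and the labelled points in the cell $I_{k,i}$. So the summands are independent, and the variance of their sum is at most $\sum_i\E Y_{k,i}(t)^2\le v(V)$. By \eqref{eq:bracket}, the definition of $\ell_k$ and \eqref{eq:conditions}, a complete cell contributes the mean
\[
\E\big[Z_{k,i}(\infty)Y_{k,i}(\infty)\big]=\frac{h_k}8\int_Vfu_k\,d\nu=-h_kd_k,\qquad d_k:=\frac18\int_Ufu_k\,d\nu .
\]
The interval $(0,t]$ consists of $\lfloor t/h_k\rfloor$ complete cells and at most one incomplete cell. By the Cauchy--Schwarz inequality, the mean contributed by any one cell is at most $\sqrt{v(V)}$ in absolute value. Therefore
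\[
\Big\|\int_0^t\beta_k\,d\eta^V+t\,d_k\Big\|_2\le3\sqrt{v(V)} .
\]
Finally $\sum_k2^{-k}d_k=\frac18\int_Uf\psi\,d\nu$, because $m(U)<\infty$. Substituting in \eqref{eq:series} gives \eqref{eq:signal}.
\end{proof}

Each term of the series $f\psi=\sum_k2^{-k}fu_k$ has integral zero. When $m(\Rr)=\infty$, however, the series need not converge in $L^1(\nu)$. Its sum may then have a nonzero integral, or fail to be integrable. These two possibilities give the two theorems below.

\section{The defect: sharp bounds}\label{sec:defect}

\begin{theorem}\label{thm:main}
Let $\omega$ be a modulus of order $b<1/2$, and let $\Theta$ be as in \eqref{eq:tests}. There are constants $c,C>0$, depending only on $b$, with the following properties.
\begin{enumerate}
\item Let $\GG$ be an insider filtration in which $\eta$ is a semimartingale. Let $\beta$ be bounded, $\GG$-adapted and unconditionally integrable, with modulus $\omega$. Then
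\[
\|D(\beta,t)\|_2\le C\,\Theta,\qquad t\in[0,1].
\]
\item Let $0<\theta<\Theta$. There is an initial enlargement $\GG$ of $\FF$ in which $\eta$ and $H(t)-\lambda t$ are martingales and $W$ is a Wiener process, and there is a bounded, $\mathcal G_0$-measurable, unconditionally integrable $\beta$ with modulus $\omega$, such that
\[
D(\beta,t)=c\,\theta\,t,\qquad t\in[0,1].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part i)} We may assume $\Theta<\infty$. Let $h\to0$ along a sequence which realizes the lower limit. Let $r=r(h)$ be given by \eqref{eq:MR}, and put $A=\{|f|>r\}$. Then $\nu(A)<\infty$ and
\begin{equation}\label{eq:cut}
m(A)\le r/h,\qquad v(A^c)\le r^2/h .
\end{equation}
Since $r\le C\,\E|\eta(h)|\to0$, we also have $v(A^c)\to0$. Choose $n$ with $h/2<2^{-n}\le h$, and write
\[
J^A(\beta,t)-\int_0^t\beta^n\,d\eta=J^A(\beta-\beta^n,t)-\int_0^t\beta^n\,d\eta^{A^c}.
\]
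By Lemma \ref{lem:riemann} and \eqref{eq:cut}, the norm of the right side is at most
\[
C\,\omega(h)\frac rh+\omega(h)\sqrt{v(\Rr)}+\|\beta\|_\infty\sqrt{v(A^c)}\ \le\ C\,\Theta+o(1).
\]
On the left side, $J^A(\beta,t)\to J(\beta,t)$ by Lemma \ref{lem:sets}, and the Riemann sums converge in probability to the It\^o integral. Fatou's lemma gives the claim.

\smallskip\noindent\textbf{Part ii)} Both $D$ and $\Theta$ are homogeneous in $f$. Replacing $f$ by $f/\theta$, we may assume $\theta=1<\Theta$. Then $m(\Rr)=\infty$ by \eqref{eq:mean}, and there is $k_0$ such that $\E|\eta(h_k)|\ge2^kh_k$ for all $k\ge k_0$. Put
\[
r_k=2^kh_k,\qquad s_k=4^kh_k,\qquad q=2^{2-1/b}<1 .
\]
By \eqref{eq:scales} we have $s_{k+1}\le qs_k$. Splitting $\eta$ at the level $|f|=r_k$ and using \eqref{eq:mean}, we see that for each $k\ge k_0$ at least one of the following holds:
\[
\text{(a)}\quad m(\{|f|>r_k\})\ge2^k/4,\qquad\qquad\text{(b)}\quad v(\{|f|\le r_k\})\ge s_k/4 .
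\]

We first reserve a part of the jumps for each scale. For $x>0$ choose $r>0$ and $\gamma\in[0,1]$ such that
\[
\chi_x=\ind_{\{|f|>r\}}+\gamma\ind_{\{|f|=r\}}\quad\text{satisfies}\quad\int|f|\chi_x\,d\nu=x .
\]
Similarly, for $0<x\le v(\Rr)$ choose $r\in(0,\infty]$ and $\gamma\in[0,1]$ such that
\[
\chi'_x=\ind_{\{0<|f|<r\}}+\gamma\ind_{\{|f|=r\}}\quad\text{satisfies}\quad\int f^2\chi'_x\,d\nu=x .
\]
Up to $\nu$-null sets, which we ignore, both families increase with $x$. If (a) holds, put $\rho_k=\chi_{2^k/4}-\chi_{2^k/8}$, which vanishes outside $\{|f|>r_k\}$. Otherwise put $\rho_k=\chi'_{s_k/4}-\chi'_{qs_k/4}$, which vanishes outside $\{|f|\le r_k\}$. The intervals $(2^k/8,2^k/4]$ are disjoint, and so are the intervals $(qs_k/4,s_k/4]$. Hence $\rho_k\ge0$ and $\sum_{k\ge k_0}\rho_k\le2$.

Let $p_k=c_k\sign(f)\min(1,|f|/r_k)$, where $c_k=1-q$ if (a) holds and $c_k=1/2$ otherwise. With $a=(1-q)/8$ we have in both cases
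\begin{equation}\label{eq:pieces}
\int fp_k\rho_k\,d\nu=a2^k,\qquad h_k\int p_k^2\rho_k\,d\nu\le\frac{h_k}{r_k}\int fp_k\rho_k\,d\nu=a\le1 .
\end{equation}

Now we link consecutive scales. Put $u_k=w_k=0$ for $k\le k_0$, and
\[
w_k=\frac{\rho_{k-1}+\rho_k}4,\qquad u_k=\frac{2p_{k-1}\rho_{k-1}-p_k\rho_k}8,\qquad k>k_0 .
\]
Then $|u_k|\le w_k$ and $\sum_kw_k\le1$, and $\int fu_k\,d\nu=0$ by \eqref{eq:pieces}. The Cauchy--Schwarz inequality gives
\[
\frac{u_k^2}{w_k}\le\frac{4p_{k-1}^2\rho_{k-1}+p_k^2\rho_k}{16}.
\]
As $h_k\le h_{k-1}$, we obtain $h_k\int u_k^2/w_k\,d\nu\le5/16$. So Proposition \ref{prop:signal} applies. The series for $\psi$ telescopes pointwise:
\[
\psi=\frac18\sum_{k>k_0}\big(2^{-(k-1)}p_{k-1}\rho_{k-1}-2^{-k}p_k\rho_k\big)=\frac18\,2^{-k_0}p_{k_0}\rho_{k_0}.
\]
Thus $f\psi$ is nonnegative with integral $a/8$. By \eqref{eq:signal}, along every exhaustion,
\[
J^{U_j}(\beta,t)\longrightarrow\int_0^t\beta\,d\eta+\frac{a}{512}\,t\qquad\text{in }L^2(\Prob).
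\]
The claims about $W$ and $H$ follow from their independence of $(N,\xi)$.
\end{proof}

In words, the $k$th term of $\beta$ gains on one group of jumps and loses the same expected amount on the next group, as it must in a fair game. The following term recovers that loss and passes it on. The loss eventually leaves every compact set of jump sizes, so no truncated integral records it.

\begin{remark}\label{rem:standard}
Suppose that $\nu$ has bounded support and that $|z|/K\le|f(z)|\le K|z|$ $\nu$-a.e., for some $K\ge1$. Then part i) holds, with $C$ depending also on $K$, for integrands which are only integrable along the standard exhaustion. Indeed, for small $r$ take $A=U_j$ with $r/2\le1/j\le r$. Then $|f|\ge r/(2K)$ on $A$ and $|f|\le Kr$ on $A^c$, $\nu$-a.e. So \eqref{eq:MR} gives $m(A)\le2Kr/h$ and $v(A^c)\le Kr^2/h$, which replace \eqref{eq:cut}.
\end{remark}

\begin{corollary}\label{cor:variation}
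If $\eta$ has finite variation, the defect vanishes for every insider filtration and every bounded adapted c\`agl\`ad integrand. If $\eta$ has infinite variation, there is an enlargement $\GG$ as in Theorem \ref{thm:main} ii) with the following property. For every $\varepsilon>0$ there is a continuous, $\mathcal G_0$-measurable, unconditionally integrable $\beta$ with $\|\beta\|_\infty\le\varepsilon$ and $D(\beta,t)=t$.
\end{corollary}

\begin{proof}
If $m(\Rr)<\infty$, the It\^o integral is a Stieltjes integral. The bound \eqref{eq:var} then holds also for the sets $U_j^c$, and it shows that the defect is zero.

Let $m(\Rr)=\infty$. For compact $U$, independence and Jensen's inequality give $\E|\eta(h)|\ge\E|\eta^U(h)|$. Restricting to the event that $N$ has exactly one point in $(0,h]\times U$, we get $\liminf_{h\to0}\E|\eta^U(h)|/h\ge m(U)$. Hence $g(h)=h/\E|\eta(h)|$ extends continuously to $[0,1]$ with $g(0)=0$. Let $G$ be the least concave nondecreasing majorant of $g^3$. Then $\omega=(G/G(1))^{1/3}$ is a modulus of order $1/3$ with $\Theta>0$. By Theorem \ref{thm:main} ii) and its proof, a multiple of the series \eqref{eq:beta} has defect $t$.

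Each $\beta_k$ is bounded and Lipschitz with a deterministic constant. Integration by parts shows that it is unconditionally integrable with defect zero. So we may delete finitely many terms of the series without changing the defect, and this makes $\|\beta\|_\infty$ as small as we wish.
\end{proof}

We next determine when the choice of exhaustion matters.

\begin{theorem}\label{thm:rearr}
Let $\omega$ be a modulus of order $b<1/2$, and let $\Gamma$ be as in \eqref{eq:tests}.
\begin{enumerate}
\item If $\Gamma<\infty$, every bounded process $\beta$ with modulus $\omega$ is unconditionally integrable. If moreover $\beta$ is adapted to an insider filtration in which $\eta$ is a semimartingale, then $D(\beta,t)=0$.
\item Suppose that $\Gamma=\infty$ and that $\nu$ is atomless. There are an initial enlargement $\GG$ in which $\eta$ is a martingale and a bounded $\mathcal G_0$-measurable $\beta$ with modulus $\omega$ such that, for every $x\in\mathbb R$, some exhaustion gives $D(\beta,t)=xt$ for all $t\in[0,1]$.
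\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part i)} The sets $B_0=\{|f|>f^*(1)\}$ and $B_n=\{f^*(2^n)<|f|\le f^*(2^{n-1})\}$, $n\ge1$, partition $\{f\ne0\}$, and $\nu(B_n)\le2^n$. Put
\[
a_n(V)=\omega(2^{-n})\Big(m(V\cap B_n)+\sqrt{2^n\,v(V\cap B_n)}\Big).
\]
For $n\ge2$,
\[
a_n(\Rr)\le2^{n+1}\omega(2^{-n})f^*(2^{n-1})\le8\int_{2^{n-2}}^{2^{n-1}}f^*(x)\,\omega(1/x)\,dx ,
\]
so $\sum_na_n(\Rr)<\infty$. Adding \eqref{eq:small} and \eqref{eq:large}, and using $\omega(2^{-n})2^{n/2}\ge1$, we find
\[
\|J^{V\cap B_n}(\beta,t)\|_2\le(C+\|\beta\|_\infty)\,a_n(V).
\]
For an exhaustion and $j<l$ this yields
\[
\|J^{U_l}(\beta,t)-J^{U_j}(\beta,t)\|_2\le(C+\|\beta\|_\infty)\sum_na_n(U_j^c).
\]
The right side tends to zero by dominated convergence. So $\beta$ is unconditionally integrable.

By \eqref{eq:mean},
\[
\frac{\omega(h)\,\E|\eta(h)|}h\le\sum_n\omega(h)\min\Big(2m(B_n),\sqrt{v(B_n)/h}\Big).
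\]
Each term tends to zero with $h$. It is also at most $2a_n(\Rr)$: use the first entry of the minimum if $h\le2^{-n}$, and the second otherwise. Hence $\Theta=0$, and Theorem \ref{thm:main} i) gives $D(\beta,t)=0$.

\smallskip\noindent\textbf{Part ii)} Since $\Gamma=\infty$, the function $f^*$ is positive. Since $\nu$ is atomless, there are increasing sets $E_k$, $k\ge0$, with $\nu(E_k)=1/h_k$ and
\[
\{|f|>f^*(1/h_k)\}\subseteq E_k\subseteq\{|f|\ge f^*(1/h_k)\}.
\]
Put $R_k=E_k\setminus E_{k-1}$. Then $m(R_k)$ is the integral of $f^*$ over $[1/h_{k-1},1/h_k]$. Since $\omega(h_{k-1})=2^{1-k}$, it follows that $\sum_k2^{1-k}m(R_k)\ge\Gamma=\infty$. Split $R_k$ into two sets $R_k^+$ and $R_k^-$ with $m(R_k^+)=m(R_k^-)$. Choose $c_k\in[0,1]$ so that the numbers $e_k=2^{-k}c_k\,m(R_k^+)$ tend to zero but still have infinite sum. The functions
\[
w_k=\ind_{R_k},\qquad u_k=c_k\sign(f)\big(\ind_{R_k^+}-\ind_{R_k^-}\big)
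\]
satisfy the assumptions of Proposition \ref{prop:signal}. The integral of $f\psi$ over $R_k^\pm$ is $\pm e_k$, and its integral over each $E_n$ is zero.

Given $x\ge0$, choose $l_n\ge n$ with $\sum_{n<k\le l_n}e_k\to64x$, and put $A_n=E_n\cup\bigcup_{n<k\le l_n}R_k^+$. Then $v(A_n^c)\to0$, and \eqref{eq:signal} shows that $J^{A_n}(\beta,t)\to\int_0^t\beta\,d\eta+xt$ in $L^2(\Prob)$. Lemma \ref{lem:sets} i) provides an exhaustion with the same limit. For $x<0$ use the sets $R_k^-$.
\end{proof}

\subsection{Some examples}
Here $f(z)=z$, and $\asymp$ means that the ratio of the two sides stays between positive constants near zero.

\begin{example}
Suppose $\nu(|z|>r)\asymp r^{-\alpha}$ with $1<\alpha<2$, as for truncated or tempered stable processes. By \eqref{eq:MR}, $\E|\eta(h)|\asymp h^{1/\alpha}$. Take a modulus of order less than $1/2$ with
\[
\omega(h)\asymp h^{1-1/\alpha}\big(\ln(1/h)\big)^{-p}.
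\]
There are three regimes.
\begin{itemize}
\item If $p>1$, then $\Gamma<\infty$, and every exhaustion gives the It\^o integral.
\item If $0<p\le1$, then $\Theta=0$ and $\Gamma=\infty$. An unconditional forward integral equals the It\^o integral, but for atomless $\nu$ the value can depend on the exhaustion.
\item If $p\le0$, then $\Theta>0$, and all exhaustions can agree on a wrong value. The possible defects are bounded if $p=0$ and unbounded if $p<0$.
\end{itemize}
If instead $\alpha=1$, as for the normal inverse Gaussian process, then $\E|\eta(h)|\asymp h\ln(1/h)$, and $0<\Theta<\infty$ for $\omega(h)\asymp1/\ln(1/h)$.
\end{example}

For bounded adapted integrands with a deterministic H\"older bound of exponent above $1/2$ there is never a defect. The sum in \eqref{eq:chain} is then bounded in $n$, so the norm of $\int_0^t\beta\,d\eta^{U_j^c}$ is at most a constant times $v(U_j^c)^{1/2}$. We have no test for moduli close to $\sqrt h$. The next example shows that Theorem \ref{thm:main} i) is false for $b=1/2$.

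\begin{example}
Let $\omega(h)=\sqrt h$, so that $h_k=4^{-k}$. By \eqref{eq:mean}, $\Theta\le\sqrt{v(U^c)}$ for every compact $U$. So $\Theta=0$ for every $\nu$.

Divide the positive integers into consecutive blocks $K_j$ of $4^j$ elements, $j\ge1$. Choose $z_j$ strictly decreasing to $0$ with $2^{k+1}4^jz_j\le1$ for $k\in K_j$. Let $\nu$ consist of the masses $4^{-j}z_j^{-2}$ at the points $z_j$. The functions $g_j=4^jz_j\ind_{\{z_j\}}$ satisfy $\int zg_j\,d\nu=1$ and $\int g_j^2\,d\nu=4^j$. For $k\in K_j$ put
\[
w_k=\tfrac12\,4^{-j}\ind_{\{z_j,z_{j+1}\}},\qquad u_k=2^k4^{-j-1}(g_j-g_{j+1}).
\]
Then $|u_k|\le w_k$, $\sum_kw_k\le1$, $\int zu_k\,d\nu=0$ and $h_k\int u_k^2/w_k\,d\nu=5/8$. Also $\psi=g_1/4$. Proposition \ref{prop:signal} gives an unconditionally integrable $\beta$ with modulus $\sqrt h$ and defect $t/256$.
\end{example}

\section{On the martingale criterion for local maxima}\label{sec:opt}

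We consider logarithmic utility in the market \eqref{eq:price}. Throughout this section $\nu\ne0$ is carried by $[-1/2,1/2]$, and $-1<\kappa\le0$. We assume that a constant $\pi^*$, with $|\pi^*|<2$ and $1+\kappa\pi^*>0$, solves the first order condition of the uninformed investor,
\begin{equation}\label{eq:foc}
\mu-\sigma^2\pi^*-\int\frac{\pi^*z^2}{1+\pi^*z}\,\nu(dz)+\lambda\kappa^*=0,\qquad\kappa^*:=\frac\kappa{1+\kappa\pi^*}.
\end{equation}
We take $f(z)=z/(1+\pi^*z)$ for $|z|\le1/2$. For logarithmic utility the measure $\mathbb Q_\pi$ of \cite[Theorem 3.3]{DS} is $\Prob$, and by \eqref{eq:foc} the process $M_{\pi^*}$ of that theorem is
\[
M(t)=\sigma W(t)+\eta(t)+\kappa^*\big(H(t)-\lambda t\big).
\]
Call an insider filtration $\GG$ \emph{neutral} if $W$ is a $\GG$-Wiener process and $M$ is a $\GG$-martingale. In such a filtration $\eta$ is a semimartingale, and forward integrals of bounded adapted c\`agl\`ad processes against $W$ are It\^o integrals. The enlargements of Theorem \ref{thm:main} ii) are neutral.

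As in \cite[Section 1]{DS}, with unit initial capital and trading until time $1$, the terminal wealth $X_\pi$ is given by
\begin{align}
\ln X_\pi={}&\int_0^1\Big(\mu\pi-\frac{\sigma^2\pi^2}2+\int\big[\ln(1+\pi z)-\pi z\big]\nu(dz)\Big)ds+\sigma\int_0^1\pi\,dW\nonumber\\
&+\int_0^1\!\!\int_\Rr\ln(1+\pi z)\,\tilde N(d^-s,dz)+\int_0^1\ln(1+\kappa\pi)\,dH .\label{eq:wealth}
\end{align}
A bounded, adapted, c\`agl\`ad $\pi$ is \emph{admissible} \cite[Definition 3.1]{DS} if $1+\pi z$ and $1+\pi\kappa$ are bounded below by a positive constant, and the fields $\pi z$, $\ln(1+\pi z)$ and $\pi z/(1+\pi z)$ are forward integrable. These fields differ from $\pi f(z)$ by $O(z^2)$. The forward integral of a field of size $O(z^2)$ always exists, and is the difference of its absolutely convergent integrals against $N$ and $ds\,d\nu$. So the last requirement says exactly that $J(\pi,\cdot)$ exists. It may be read either as unconditional integrability or as integrability along the standard exhaustion. The theorem below holds under both readings.

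We say that $\pi^*$ is a \emph{maximum in the direction} $\beta$ if $\E\ln X_{\pi^*+y\beta}\le\E\ln X_{\pi^*}$ for all small $|y|$. It is a \emph{local maximum} if this holds for all bounded admissible $\beta$, and a \emph{weak local maximum} if it holds for the elementary ones, which are step processes on a deterministic grid \cite[Definition 3.2]{DS}.

\begin{theorem}\label{thm:opt}
Under the assumptions of this section the following hold.
\begin{enumerate}
\item In every neutral filtration, $\pi^*$ satisfies all hypotheses of \cite[Theorem 3.3 iii)]{DS} and is a weak local maximum.
\item Let $\omega$ be a modulus of order $b<1/2$. Then $\pi^*$ is a maximum in all bounded admissible directions with modulus $\omega$, in every neutral filtration, if and only if $\Theta=0$.
\item The portfolio $\pi^*$ is a local maximum in every neutral filtration if and only if $\int|z|\,\nu(dz)<\infty$. If this integral is infinite, there is a neutral filtration in which, for every $\varepsilon>0$,
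\[
\sup\big\{\E\ln X_\pi:\ \pi\text{ admissible and continuous},\ \|\pi-\pi^*\|_\infty\le\varepsilon\big\}=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\GG$ be neutral and let $\pi=\pi^*+\beta$ be bounded and admissible. Then
\[
1+\pi z=(1+\pi^*z)(1+\beta f(z)),\qquad1+\kappa\pi=(1+\kappa\pi^*)(1+\beta\kappa^*).
\]
Insert this in \eqref{eq:wealth}, and split $\ln(1+\beta f)$ into $\beta f$ and a remainder of size $O(z^2)$. The two integrals of the remainder against $ds\,d\nu$ cancel. Using $f(z)-z=-\pi^*z^2/(1+\pi^*z)$ and \eqref{eq:foc}, we obtain
\begin{equation}\label{eq:expansion}
\ln X_{\pi^*+\beta}-\ln X_{\pi^*}=\int_0^1\beta\,dM+D(\beta,1)-Q(\beta),
\end{equation}
where
\[
Q(\beta)=\frac{\sigma^2}2\int_0^1\beta^2\,ds+\sum_{s\le1}\Big(\beta(s)\Delta M(s)-\ln\big(1+\beta(s)\Delta M(s)\big)\Big)\ \ge0 .
\]
The jumps of $M$ are bounded and $K:=\E\,[M](1)<\infty$. So the It\^o integral in \eqref{eq:expansion} has mean zero. If $\|\beta\|_\infty$ is so small that $|\beta\Delta M|\le1/2$, then $Q(\beta)\le\|\beta\|_\infty^2[M](1)$, and hence
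\begin{equation}\label{eq:two}
\E D(\beta,1)-K\|\beta\|_\infty^2\ \le\ \E\ln X_{\pi^*+\beta}-\E\ln X_{\pi^*}\ \le\ \E D(\beta,1).
\end{equation}
The defect is linear in $\beta$. Therefore $\pi^*$ is a maximum in a bounded admissible direction $\beta$ if and only if $\E D(\beta,1)=0$.

\smallskip\noindent\textbf{Part i)} The process $M$ is adapted and is a martingale by assumption. The function $y\mapsto Q(y\beta)$ is convex, so $y\mapsto\E\ln X_{\pi^*+y\beta}$ is concave near zero. For logarithmic utility, Assumption $A_{\mathrm{u.i.}}$ of \cite{DS} asks that $\E\ln X_{\pi^*}<\infty$, which is clear, and that the derivatives
\[
\frac d{dy}\ln X_{\pi^*+y\beta}=\int_0^1\beta\,dM+D(\beta,1)-\frac d{dy}Q(y\beta)
\]
be uniformly integrable for small $|y|$. This holds because the last term is bounded by $2|y|\,\|\beta\|_\infty^2[M](1)$. Finally, elementary processes have defect zero, since $\eta^{U_j}(t)\to\eta(t)$ in $L^2(\Prob)$.

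\smallskip\noindent\textbf{Part ii)} If $\Theta=0$, all the directions in question have defect zero, by Theorem \ref{thm:main} i) or Remark \ref{rem:standard}. If $\Theta>0$, Theorem \ref{thm:main} ii) gives a neutral filtration and a direction $\beta$ with modulus $\omega$ and positive defect. It is admissible, since $|\beta|\le1/8$ by \eqref{eq:beta}.

\smallskip\noindent\textbf{Part iii)} Since $|f(z)|$ is comparable to $|z|$, the integral $\int|z|\,d\nu$ is finite exactly when $\eta$ has finite variation. In that case all defects vanish. Otherwise take the filtration of Corollary \ref{cor:variation}. For any $x>0$ it contains continuous integrands $\beta$ with $D(\beta,1)=x$ and with $\|\beta\|_\infty$ arbitrarily small. Such $\beta$ and $\pi^*+\beta$ are admissible, and \eqref{eq:two} proves both remaining claims.
\end{proof}

If the gains are computed with It\^o integrals, the term $D(\beta,1)$ is absent from \eqref{eq:expansion}. Then $\pi^*$ is optimal among all bounded admissible portfolios in every neutral filtration, and the insider's information is worth nothing. The infinite value in part iii) is thus due entirely to the forward integral. The example does not contradict parts i) and ii) of \cite[Theorem 3.3]{DS}. It shows that, for jumps of infinite variation, the word ``weak'' cannot be removed from part ii) even when $M_\pi$ is an adapted martingale, so that Theorems 3.3 iii) and 4.1 iii) of \cite{DS} need an additional hypothesis.

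\end{document}
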